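# How much faster than the alternating step method can ADAL be?

Claude

*Autonomous unpublished manuscript*

**Abstract** The Accelerated Distributed Augmented Lagrangian method (ADAL) and the Alternating Step Method (ASM), a form of ADMM, solve separable convex problems at the same cost per iteration. We compare them on each individual problem, counting the iterations needed to halve the distance to the saddle points from the worst starting point. If all constraints have the same degree, then ADAL with its original stepsizes never beats a suitably tuned ASM by more than an absolute constant factor. If the degrees differ, ADAL can be quadratically faster than ASM with any penalty and relaxation parameter, already for three agents and five variables. For a bounded ratio of degrees, no larger gain is possible. When this ratio is at most two, we determine the coefficient of the quadratic gain up to an absolute factor. With an additive term, the bounds extend to a range of enlarged stepsizes that includes the undamped dual step.

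**Keywords** augmented Lagrangian · distributed optimization · alternating direction method · lower bounds

## 1 Introduction

Consider $N$ agents, where agent $i$ has a closed convex set $\mathscr X_i\subseteq\mathbb R^{n_i}$, a convex cost $f_i:\mathbb R^{n_i}\to\mathbb R$, and an $m\times n_i$ matrix $A_i$. Together they solve

$$
\min\ \sum_{i=1}^N f_i(x_i)\quad\text{subject to}\quad \sum_{i=1}^N A_ix_i=b,\qquad x_i\in\mathscr X_i,\quad i=1,\dots,N. \tag{1}
$$

The *degree* $q_l$ of constraint $l$ is the number of agents that appear in it. We write $q$ and $q_{\min}$ for the largest and smallest degree.

Chatzipanagiotis, Dentcheva and Zavlanos [4] introduced ADAL for (1) and proved its convergence for stepsizes $\tau<1/q$. They reported that it is considerably faster on network problems than the ASM of Eckstein and Bertsekas [5], and that enlarged stepsizes help further. We determine how large this advantage can be.

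Let $H_{\rm ADAL}$ and $H_{\rm ASM}$ be the numbers of iterations that halve the distance to the saddle points of a given problem from every starting point. Distance is measured by the merit function of [4]. Suppose that $q\le 2q_{\min}$, that ADAL uses penalty $\rho$ and stepsize $\tau<1/q$, and that ASM uses penalty $\rho\sqrt q$ and no relaxation. We prove that on every problem satisfying the standing assumptions of Section 2,

$$
H_{\rm ASM}\ \le\ C\Big(H_{\rm ADAL}+\big(1-q_{\min}/q\big)^2\,q\tau^2\,H_{\rm ADAL}^2\Big), \tag{2}
$$

where $C$ is an absolute constant. We then construct quadratic programs on which the second term is attained up to an absolute factor, whichever penalty and relaxation parameter ASM uses.

Thus ADAL can outperform ASM by an unbounded factor, but only through unequal degrees. The quadratic term disappears on all problems if ASM is run with $q$ in place of each $q_l$. Our general bound also covers bounded sets of starting points, arbitrary degree ratios and enlarged stepsizes. We do not evaluate $C$, so (2) does not contradict the gains observed in [4].

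Earlier analyses treat the two methods separately. Ergodic $O(1/k)$ bounds are given for ADAL in [9] and for the ADMM splitting of (1) in [13]. Such upper bounds do not decide which method is faster on a given problem. Some splitting methods can be compared because they coincide after a change of variables [10]. In [12], quadratic examples separate ADMM from its linearized version, in favor of ADMM.

The closest precedents for our lower bound are the inequalities of Kobayashi and Chernoff; see [11, Propositions 14 and 20]. They show that two discretizations of one monotone flow drift apart by $O(\sqrt k)$ initial step lengths in $k$ steps. They concern schemes built from a single operator that are nonexpansive in a common norm. Here the natural norms of the two methods differ, and we have no nonexpansiveness for ADAL with enlarged dual steps. We use Fenchel's inequality instead, after filtering the iterates in the spirit of Zames and Falb [14].

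Section 2 describes the methods and the measure of speed. Section 3 puts the methods into a common form. The lower bound is proved in Section 4. Section 5 contains the matching examples and a comparison with constant one for linear programs with a unique saddle point.

## 2 Preliminaries

We assume that $q\ge2$, that $q_{\min}\ge1$, and that the following conditions hold.

(A1) The functions $f_i$ are convex, and the sets $\mathscr X_i$ are nonempty, closed and convex.

(A2) The Lagrangian of (1) has a saddle point.

(A3) Each function $f_i(x_i)+\|A_ix_i\|^2$ has compact level sets on $\mathscr X_i$.

Condition (A3) makes all subproblems solvable and holds when the sets $\mathscr X_i$ are bounded. Let $r(x)=\sum_iA_ix_i-b$. Both methods start from $x_i^0\in\mathscr X_i$ and $\lambda^0\in\mathbb R^m$, and keep their parameters fixed.

**Accelerated Distributed Augmented Lagrangian (ADAL)**, with penalty $\rho>0$ and stepsizes $\tau,\delta$

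*Step 1.* For each $i$, let $\hat x_i^{k+1}$ minimize over $\mathscr X_i$ the function
$$f_i(x_i)+\langle\lambda^k,A_ix_i\rangle+\tfrac\rho2\|A_i(x_i-x_i^k)+r(x^k)\|^2 .$$

*Step 2.* Put $x^{k+1}=x^k+\tau(\hat x^{k+1}-x^k)$.

*Step 3.* Put $\lambda^{k+1}=\lambda^k+\rho\delta\,r(x^{k+1})$.

The *original stepsizes* are $\delta=\tau<1/q$. We allow all stepsizes with

$$
0<\tau/2\le\delta\le1,\qquad q\tau(2+\delta)<4. \tag{3}
$$

The experiments in [4] use $\tau=\beta_p/q$ and $\delta=\beta_d/q$ with $1\le\beta_d<q$. These choices satisfy (3) whenever its last inequality holds. Without that inequality ADAL can fail to converge (Remark 2).

**Alternating Step Method (ASM)**, with penalty $\gamma>0$, relaxation $\sigma\in(0,2)$ and $P=\operatorname{diag}(p_1,\dots,p_m)$

*Step 1.* For each $i$, let $\hat x_i^{k+1}$ minimize over $\mathscr X_i$ the function
$$f_i(x_i)+\langle\lambda^k,A_ix_i\rangle+\tfrac\gamma2\|A_i(x_i-x_i^k)+P^{-1}r(x^k)\|^2 .$$

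*Step 2.* Put $x^{k+1}=x^k+\sigma(\hat x^{k+1}-x^k)$.

*Step 3.* Put $\lambda^{k+1}=\lambda^k+\gamma\sigma P^{-1}r(\hat x^{k+1})$.

The *standard* ASM has $p_l=q_l$. We allow $q_l\le p_l\le q$, and call the choice $p_l\equiv q$ the *uniform* ASM. Define

$$
\chi=\frac q{\min_lp_l},\quad \eta=1-\frac1\chi,\quad \beta=q\tau,\quad h=\sqrt{q\tau\delta},\quad T=\sqrt{\frac{q\delta}\tau},\quad \kappa=\frac{1-\tau}\tau .
$$

Condition (3) implies

$$
\tau<1,\qquad h=\tau T,\qquad h^2\le\beta,\qquad 2\beta+h^2<4,\qquad \beta/h\le2T,\qquad T\ge1. \tag{4}
$$

In particular $\beta<2$ and $h^2<4/3$. Unless stated otherwise, ASM uses $\sigma=1$ and $\gamma=\rho T$.

Both methods depend on $x^k$ only through $y^k=(A_1x_1^k,\dots,A_Nx_N^k)$. A *state* is a pair $z=(y,\lambda)$ with $y\in\prod_iA_i\mathscr X_i$ and $\lambda\in\mathbb R^m$. The state of ASM is $(y^k,\lambda^k)$. The state of ADAL is $(y^k,\bar\lambda^k)$, where $\bar\lambda^k=\lambda^k+\rho(1-\delta)r(x^k)$. We write $\mathcal S$ and $\mathcal A$ for the maps on states given by one iteration of ASM and ADAL, respectively.

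Let $Z^*$ be the set of states that come from saddle points, and put

$$
\|z\|^2=\|y\|^2+\frac{\tau}{\delta\rho^2}\|\lambda\|^2,\qquad d(z)=\min_{z^*\in Z^*}\|z-z^*\| .
$$

For $\delta=\tau$, the vector $\bar\lambda^k$ is the pseudo-dual variable of [4], and $\rho\|z-z^*\|^2$ is the merit function used there.

For $0<R\le\infty$, the *halving time* $H_{\rm ADAL}(R)$ is the least $k\ge1$ such that $d(\mathcal A^kz)\le d(z)/2$ for all states with $d(z)\le R$. It is infinite if no such $k$ exists. We define $H_{\rm ASM}(R)$ in the same way. The letter $C$ denotes absolute constants, which may change from line to line.

## 3 A common form of the two methods

On the space $\prod_i\operatorname{range}A_i$, define

$$
F(y)=\sum_i\inf\{f_i(x_i):x_i\in\mathscr X_i,\ A_ix_i=y_i\},\qquad By=\frac1{\sqrt q}\sum_iy_i .
$$

By (A1) and (A3), $F$ is closed, proper and convex, and the finite infima are attained. Fix $(y^*,\lambda^*)\in Z^*$ and set

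$$
G(y)=\frac1\gamma\Big(F(y^*+y)-F(y^*)+\Big\langle\lambda^*,\sum_iy_i\Big\rangle\Big),\qquad W=qP^{-1}.
$$

The saddle point property, and the Cauchy–Schwarz inequality applied to each constraint, give

$$
G\ge0=G(0),\qquad I\preceq W\preceq\chi I,\qquad B^\top WB\preceq I. \tag{5}
$$

Hence $\|B\|\le1$, and the conjugate $G^*$ is nonnegative.

From now on we replace $y$ by $y-y^*$ and $\lambda$ by $\sqrt q\,(\lambda-\lambda^*)/\gamma$. The norm on states becomes the Euclidean norm. By the optimality conditions of Step 1, the states $w^j=(u^j,\mu^j)$ of ASM satisfy

$$
\begin{aligned}
u^{j+1}&=u^j-(s^{j+1}+B^\top\mu^j)-B^\top WBu^j,\qquad s^{j+1}\in\partial G(u^{j+1}),\\
\mu^{j+1}&=\mu^j+WBu^{j+1}.
\end{aligned}\tag{6}
$$

Let $\nu^i$ denote the rescaled multiplier $\lambda^i$ of ADAL. In the same way,

$$
\begin{aligned}
y^{i+1}&=y^i-h(g^{i+1}+B^\top\nu^i)-\beta B^\top By^i,\qquad g^{i+1}\in\partial G(\hat y^{i+1}),\\
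\nu^{i+1}&=\nu^i+hBy^{i+1},
\end{aligned}\tag{7}
$$

where $\hat y^{i}=y^{i}+\kappa(y^{i}-y^{i-1})$. The state of ADAL is $(y^i,\bar\nu^i)$ with $\bar\nu^i=\nu^i+(\beta/h-h)By^i$.

Define also $\hat\nu^i=\nu^i+\kappa(\nu^i-\nu^{i-1})$ and $\hat g^i=g^i+\kappa(g^i-g^{i-1})$. The two equations in (7) are linear, so for $i\ge1$

$$
\hat y^{i+1}=\hat y^i-h(\hat g^{i+1}+B^\top\hat\nu^i)-\beta B^\top B\hat y^i,\qquad \hat\nu^{i+1}=\hat\nu^i+hB\hat y^{i+1}. \tag{8}
$$

## 4 The lower bound

We show that, from a typical ASM iterate, $k$ iterations of ADAL end close to where $hk$ iterations of ASM end. Consequently, a slow run of ASM contains a bad starting point for ADAL.

We begin with an energy estimate for the linear part of both methods. Its condition on $\beta$ and $h$ is familiar from the indefinite proximal augmented Lagrangian method [7] and the Chambolle–Pock method [1].

**Lemma 1** *Let $\|D\|\le1$, $0<h^2\le\beta$ and $2\beta+h^2\le4$. Suppose that*
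$$e^+=e-h(g+D^\top\pi)-\beta D^\top De,\qquad \pi^+=\pi+hDe^+ .$$
*Put $V(e,\pi)=\|e\|^2-\frac{h^2}2\|De\|^2+\|\pi\|^2$. Then:*

*(a) $V(e^+,\pi^+)\le V(e,\pi)-2h\langle g,e^+\rangle$.*

*(b) If $h=\beta=1$ and $\langle g,e^+\rangle\ge0$, then $\|(e^+,\pi^+)\|\le\|(e,\pi)\|$ and*
$$V(e^+,\pi^+)\le V(e,\pi)-2\langle g,e^+\rangle-\tfrac16\|(e^+-e,\pi^+-\pi)\|^2 .$$

*Proof* Expanding the squares gives
$$
\|(e^+,\pi^+)\|^2-\|(e,\pi)\|^2=-2h\langle g,e^+\rangle-\|e^+-e\|^2-2\beta\langle De,De^+\rangle+h^2\|De^+\|^2 .
$$
For $h=\beta=1$, the last two terms sum to $\|D(e^+-e)\|^2-\|De\|^2$. This proves the first claim in (b). In general, the identity can be written as
$$
\begin{aligned}
V(e^+,\pi^+)-V(e,\pi)={}&-2h\langle g,e^+\rangle-\|e^+-e\|^2\\
&+\tfrac{2\beta+h^2}4\|D(e^+-e)\|^2-\tfrac{2\beta-h^2}4\|D(e^++e)\|^2 ,
\end{aligned}
$$
which proves (a). For $h=\beta=1$, the last three terms sum to at most $-\frac14(\|e^+-e\|^2+\|D(e^++e)\|^2)$. Moreover, $\|\pi^+-\pi\|^2\le\frac12(\|e^+-e\|^2+\|D(e^++e)\|^2)$. This completes (b). ∎

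Let $v\ge0$, $n\ge1$ and $a=v/\sqrt n$. We call a solution $(w^i)_{i\ge-1}$ of (6) *$(v,n)$-slow* if, for all $i,i'\ge0$,

$$
\begin{aligned}
\|w^i-w^{i-1}\|&\le v, &\qquad \|w^{i+1}-2w^i+w^{i-1}\|&\le a,\\
\langle s^i,u^i\rangle&\le v^2, & \langle s^i-s^{i'},u^i-u^{i'}\rangle&\le(i-i')^2a^2 .
\end{aligned}\tag{9}
$$

Every run becomes slow on average. To express this, take $n$ copies of the problem, with inner product $\frac1n\sum_j\langle\cdot,\cdot\rangle$ and function $\frac1n\sum_jG(u_j)$. Let $B$ and $W$ act componentwise. Then (5) still holds, and (6) and (7) act componentwise. The next proof uses the known monotonicity of the step lengths of ADMM; compare [8].

**Lemma 2** *Let $(w^j)_{j\ge0}$ satisfy (6). Then $\|w^j\|\le\sqrt\chi\,\|w^0\|$ for all $j$. For every $n\ge1$, the stacked sequence $(w^{n+i},\dots,w^{2n-1+i})_{i\ge-1}$ is $(v,n)$-slow with $v=6\|w^0\|\sqrt{\chi/n}$.*

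*Proof* Put $R=\|w^0\|$ and $|w|^2=\|u\|^2+\langle\mu,W^{-1}\mu\rangle$, so that $|w|\le\|w\|\le\sqrt\chi\,|w|$. Lemma 1(b), with $D=W^{1/2}B$ and $\pi=W^{-1/2}\mu$, applies to the sequence $w^j$. By monotonicity of $\partial G$, it also applies to $w^{j+L}-w^j$ for every $L\ge1$. Hence $|w^j|$ and $|w^{j+L}-w^j|$ are nonincreasing in $j$, and
$$
\sum_{j\ge1}\Big(2\langle s^j,u^j\rangle+\tfrac16|w^j-w^{j-1}|^2\Big)\le R^2 .
$$
It follows that $|w^j-w^{j-1}|^2\le6R^2/n$ for $j\ge n$.

Now sum the inequality of Lemma 1(b) for $w^{j+L}-w^j$, starting from $j=n-1$. The initial value of $V$ is at most $6L^2R^2/n$. Taking $L=1$ for the second estimate, we obtain
$$
\sum_{j\ge n}\langle s^{j+L}-s^j,u^{j+L}-u^j\rangle\le\frac{3L^2R^2}n,\qquad
\sum_{j\ge n}|w^{j+1}-2w^j+w^{j-1}|^2\le\frac{36R^2}n .
$$
All summands are nonnegative. Averaging over $n$ consecutive indices gives (9). ∎

Choosing the saddle point nearest to $z$ in Lemma 2, we get

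$$
d(\mathcal S^jz)\le\sqrt\chi\,d(z)\qquad\text{for all } j\ge0. \tag{10}
$$

The next two lemmas use only (4)–(8) and the fact that $G$ is closed and convex, so they apply in the product space.

We first convert a slow run into an approximate solution of (8). Extend $w^i$ and $s^i$ to piecewise linear functions $w(t)=(u(t),\mu(t))$ and $s(t)$ of $t\ge0$. Let $M$ be a random variable with $\Pr(M=j)=\tau(1-\tau)^j$ for $j\ge0$. Then $\mathbb E\,hM\le T$ and $\mathbb E(hM)^2\le2T^2$. For $i\ge0$, define averages over the future of the run by

$$
(\tilde u_i,\tilde\mu_i,\tilde s_i)=\mathbb E\,(u,\mu,s)\big(h(i+M)\big),\qquad \tilde\nu_i=\tilde\mu_{i+1}-\frac\beta hB\tilde u_i .
$$

**Lemma 3** *For a $(v,n)$-slow run, the following hold for all $i\ge0$.*

*(a) $\|(\tilde u_i,\tilde\nu_i)-w(hi)\|\le CTv$.*

*(b) There are vectors $\varepsilon_i,\varepsilon_i'$ of norm at most $\varepsilon=C(a+\eta hv)$ such that*
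$$
\tilde u_{i+1}=\tilde u_i-h(\tilde s_{i+1}+B^\top\tilde\nu_i)-\beta B^\top B\tilde u_i+\varepsilon_i,\qquad
\tilde\nu_{i+1}=\tilde\nu_i+hB\tilde u_{i+1}+\varepsilon_i' .
$$

*(c) Each of $G(\tilde u_i)$, $G\big(\tilde u_i+\kappa(\tilde u_i-\tilde u_{i+1})\big)$ and $G^*(\tilde s_i)$ is at most $v^2$.*

*(d) $\langle\tilde s_i,\tilde u_i\rangle\ge-CT^2a^2$ and $\langle s^0,u^0-\tilde u_2\rangle\le G(u^0)+CT^2a^2$.*

*Proof* For integers $j\ge0$, equations (6) give
$$
s^j+B^\top\mu^j=-(I-B^\top WB)(u^j-u^{j-1}),\qquad WBu^j=\mu^j-\mu^{j-1}. \tag{11}
$$
By (5) and (9), the functions $s+B^\top\mu$, $WBu$ and $Bu$ are therefore bounded by $v$ and Lipschitz with constant $a$. The function $w$ is Lipschitz with constant $v$. Together with $\beta/h\le2T$, this gives (a).

For $t\in(j-1,j)$ and $j\ge1$, (11) yields
$$
\dot u(t)+s^j+B^\top\mu^j=B^\top WB\dot u(t),\qquad \dot\mu(t)-Bu^j=(I-W^{-1})\dot\mu(t).
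$$
The right-hand sides have norms at most $a$ and $\eta v$. Hence, whenever $t'\ge0$ and $|t-t'|\le h$,
$$
\|\dot u(t)+s(t')+B^\top\mu(t')\|\le Ca,\qquad \|\dot\mu(t)-Bu(t')\|\le\eta v+Ca .
$$
The errors in (b) are
$$
\begin{aligned}
\varepsilon_i&=\tilde u_{i+1}-\tilde u_i+h(\tilde s_{i+1}+B^\top\tilde\mu_{i+1}),\\
\varepsilon_i'&=\tilde\mu_{i+2}-\tilde\mu_{i+1}-hB\tilde u_{i+1}-\tfrac\beta hB(\tilde u_{i+1}-\tilde u_i).
\end{aligned}
$$
The last term has norm at most $\beta a$. The rest is bounded by integrating the preceding estimates over intervals of length $h$ and taking expectations. This proves (b).

Since $G(u^j)+G^*(s^j)=\langle s^j,u^j\rangle\le v^2$, both nonnegative terms are at most $v^2$. Moreover, $\tilde u_i=\tau u(hi)+(1-\tau)\tilde u_{i+1}$, so $\tilde u_i+\kappa(\tilde u_i-\tilde u_{i+1})=u(hi)$. Convexity now gives (c).

Finally, $(\tilde u_i,\tilde s_i)=\mathbb E(u^J,s^J)$, where $J$ is the unbiased random rounding of $h(i+M)$ to an adjacent integer. We have $\mathbb E(J-hi)^2\le3T^2$. For an independent copy $J'$,
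$$
\langle\tilde s_i,\tilde u_i\rangle=\mathbb E\langle s^J,u^J\rangle-\tfrac12\mathbb E\langle s^J-s^{J'},u^J-u^{J'}\rangle\ge-a^2\operatorname{Var}J .
$$
By the subgradient inequality and $G\ge0$, we also have
$$
\langle s^0,u^0-u^J\rangle=\langle s^0-s^J,u^0-u^J\rangle+\langle s^J,u^0-u^J\rangle\le J^2a^2+G(u^0).
$$
Taking expectations with $i=2$ completes (d). ∎

The central step is to show that ADAL follows this approximate solution.

**Lemma 4** *Let $(w^i)$ be $(v,n)$-slow, let $k\ge1$, and let $n\ge\max\{k,T\}$. If ADAL starts from the state $(y^0,\bar\nu^0)=w^0$, then*
$$
\|(y^k,\bar\nu^k)-w^{\lfloor hk\rfloor}\|\le CK,\qquad\text{where } K=v\big(\sqrt k+\eta hk+T\big).
$$

*Proof* For $i\ge1$, put $e^i=\hat y^i-\tilde u_i$ and $\pi^i=\hat\nu^i-\tilde\nu_i$. Let $V_i=V(e^i,\pi^i)$, with $D=B$. Since $h^2<4/3$, we have $V_i\ge\frac13\|e^i\|^2+\|\pi^i\|^2$, and so $\|e^i\|+\|\pi^i\|\le2\sqrt{V_i}$.

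Subtract the equations of Lemma 3(b) from (8). Lemma 1(a) applies with $g=\hat g^{i+1}-\tilde s_{i+1}+\varepsilon_i/h$ and $\pi^+=\pi^{i+1}+\varepsilon_i'$. It gives
$$
V_{i+1}\le V_i-2h\langle\hat g^{i+1}-\tilde s_{i+1},e^{i+1}\rangle+4\varepsilon\sqrt{V_{i+1}} . \tag{12}
$$

The vector $\hat g^{i+1}$ need not be a subgradient, so we estimate the inner product term by term. Fenchel's equality and the inclusion $\hat y^{i+1}\in\partial G^*(g^{i+1})$ give
$$
\langle\hat g^{i+1},\hat y^{i+1}\rangle\ge G(\hat y^{i+1})+G^*(g^{i+1})+\kappa\big(G^*(g^{i+1})-G^*(g^i)\big).
$$
Fenchel's inequality and Lemma 3(c) give
$$
\begin{aligned}
\langle\hat g^{i+1},\tilde u_{i+1}\rangle
&=\langle g^{i+1},\tilde u_{i+1}+\kappa(\tilde u_{i+1}-\tilde u_{i+2})\rangle+\kappa\langle g^{i+1},\tilde u_{i+2}\rangle-\kappa\langle g^i,\tilde u_{i+1}\rangle\\
&\le G^*(g^{i+1})+v^2+\kappa\langle g^{i+1},\tilde u_{i+2}\rangle-\kappa\langle g^i,\tilde u_{i+1}\rangle,\\
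\langle\tilde s_{i+1},\hat y^{i+1}\rangle&\le G(\hat y^{i+1})+v^2 .
\end{aligned}
$$
They also show that $\Phi_i=G^*(g^i)-\langle g^i,\tilde u_{i+1}\rangle+v^2$ is nonnegative. Combining these estimates with Lemma 3(d), we obtain
$$
\langle\hat g^{i+1}-\tilde s_{i+1},e^{i+1}\rangle\ge\kappa(\Phi_{i+1}-\Phi_i)-2v^2-CT^2a^2 .
$$
By (12), the quantity $E_i=V_i+2h\kappa\Phi_i$ therefore satisfies
$$
E_{i+1}\le E_i+C(v^2+T^2a^2)+4\varepsilon\sqrt{E_{i+1}} . \tag{13}
$$

Next we bound $E_1$. The first iteration of (7) reads
$$
(\hat y^1-u^0)+T(g^1-s^0)=-T(s^0+B^\top\mu^0+hB^\top Bu^0).
$$
By (11), the right-hand side has norm at most $3Tv$. The two terms on the left have a nonnegative inner product, so $\|\hat y^1-u^0\|\le3Tv$ and $\|g^1-s^0\|\le3v$. It follows that $\|By^1\|\le v+3hv$.

We also have $\|\nu^0-\mu^0\|\le2Tv$ and, for all $i\ge1$,
$$
\hat\nu^i=\nu^{i-1}+TBy^i . \tag{14}
$$
Thus $\|\hat\nu^1-\mu^0\|\le CTv$, and Lemma 3(a) gives $V_1\le CT^2v^2$.

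For $\Phi_1$, use $G^*(g^1)=\langle g^1,\hat y^1\rangle-G(\hat y^1)$, the subgradient inequality at $u^0$, and Lemma 3(a),(d):
$$
\Phi_1\le\langle g^1-s^0,\hat y^1-\tilde u_2\rangle+\langle s^0,u^0-\tilde u_2\rangle-G(u^0)+v^2\le C(Tv^2+T^2a^2).
$$
Since $h\kappa\le T$ and $Ta^2\le v^2$, we conclude that $E_1\le CT^2v^2$.

Let $\bar E=\max_{1\le i\le k}E_i$. Summing (13) and using $ka^2\le v^2$ gives
$$
\bar E\le C(T^2+k)v^2+4k\varepsilon\sqrt{\bar E},\qquad k\varepsilon\le Cv(\sqrt k+\eta hk).
$$
Hence $\sqrt{\bar E}\le CK$. By Lemma 3(a), $\|(\hat y^i,\hat\nu^i)-w(hi)\|\le CK$ for $1\le i\le k$.

It remains to return to the state of ADAL. We have $(y^i,\nu^i)=(1-\tau)(y^{i-1},\nu^{i-1})+\tau(\hat y^i,\hat\nu^i)$. The distances $D_i=\|(y^i,\nu^i)-w(hi)\|$ therefore satisfy
$$
D_0\le2Tv,\qquad D_i\le(1-\tau)D_{i-1}+\tau(Tv+CK).
$$
So $D_i\le CK$ for $i\le k$. By (4) and (14), $\|\bar\nu^k-\nu^k\|\le2\|\hat\nu^k-\nu^{k-1}\|\le CK$. Since $\|w(hk)-w^{\lfloor hk\rfloor}\|\le v$, the claim follows. ∎

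We can now compare the two methods along any run of ASM.

**Theorem 1** *Assume (A1)–(A3) and (3). Let $z^j=\mathcal S^jz^0$ be a run of ASM with $\sigma=1$ and $\gamma=\rho T$. Then, for all integers $k\ge1$ and $n\ge\max\{k,T\}$,*
$$
\frac1n\sum_{j=n}^{2n-1}\big\|\mathcal A^kz^j-z^{j+\lfloor hk\rfloor}\big\|^2\ \le\ C\chi\,\frac{k+\eta^2h^2k^2+T^2}{n}\,d(z^0)^2 .
$$

*Proof* Center the coordinates at the saddle point nearest to $z^0$. Apply Lemma 4 to the stacked run of Lemma 2. ∎

**Theorem 2** *Assume (A1)–(A3) and (3), and let ASM use $\sigma=1$ and $\gamma=\rho\sqrt{q\delta/\tau}$. Let $0<R\le\infty$, and suppose that $H=H_{\rm ADAL}(\sqrt\chi R)$ is finite. Then*
$$
H_{\rm ASM}(R)\ \le\ C\chi^3\Big(H+\eta^2q\tau\delta\,H^2+\frac{q\delta}\tau\Big). \tag{15}
$$
*For the original stepsizes $\delta=\tau<1/q$, the last term can be omitted. In particular, for these stepsizes,*
$$
H_{\rm ASM}(R)\le C\,H_{\rm ADAL}(R)
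$$
*holds for the uniform ASM on every problem, and for the standard ASM when all degrees are equal.*

*Proof* Let $z^j=\mathcal S^jz^0$, where $d_0=d(z^0)\le R$. By (10), $d(z^j)\le\sqrt\chi\,d_0$. Put $k=H\lceil\log_2(4\chi)\rceil$. Repeated halving gives $d(\mathcal A^kz^j)\le d_0/(4\sqrt\chi)$ for every $j$.

Choose $n=\lceil C\chi^2(k+\eta^2h^2k^2+T^2)\rceil$ with a sufficiently large absolute constant. By Theorem 1, some $j<2n$ satisfies
$$\|\mathcal A^kz^j-z^{j+\lfloor hk\rfloor}\|\le d_0/(4\sqrt\chi).$$
Then $d(z^{j+\lfloor hk\rfloor})\le d_0/(2\sqrt\chi)$. Since $j+hk\le4n$, (10) gives $d(z^{4n})\le d_0/2$. As $\lceil\log_2(4\chi)\rceil^2\le C\chi$, this proves (15).

Now let $\delta=\tau<1/q$, so that the last term equals $q$. If every point of $\operatorname{dom}F$ is optimal, then every state is a saddle point and there is nothing to prove. Otherwise, by convexity, there is a state $z=(y^0,\lambda^*)$ with an optimal multiplier and $0<d(z)\le R$. Start ADAL at $z$.

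Inequality (45) of [4] implies that, for these stepsizes, iteration $i+1$ decreases the squared distance to any point of $Z^*$ by at least $\frac{1-\tau}\tau\|y^{i+1}-y^i\|^2$. The set $Z^*$ is the product of the primal and dual solution sets, so halving $d(z)$ requires $y$ to move by at least $d(z)/2$. Hence
$$
\tfrac14d(z)^2\le\|y^H-y^0\|^2\le H\sum_{i<H}\|y^{i+1}-y^i\|^2\le\frac{H\tau}{1-\tau}\,d(z)^2 .
$$
Thus $q<1/\tau\le5H$, and the last term of (15) is absorbed by the first. ∎

For the original stepsizes, the matching penalty is $\gamma=\rho\sqrt q$. This is consistent with the observation in [4] that ASM needed a penalty several times larger than ADAL.

Theorem 1 also applies when the halving time is infinite.

**Corollary 1** *In the setting of Theorem 1, let $\chi=1$, $R<\infty$ and $p>0$. If $\sup_{d(z)\le R}d(\mathcal A^kz)=O(k^{-p})$, then $\sup_{d(z)\le R}d(\mathcal S^kz)=O(k^{-p})$.*

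*Proof* Call the two suprema $e_A(k)$ and $e_S(k)$. By (10), $e_S$ is nonincreasing and at most $R$. Apply Theorem 1 to the run that starts at $\mathcal S^nz$. For $n\ge\max\{k,T\}$, it gives
$$
e_S(5n)\le e_A(k)+e_S(n)\sqrt{C(k+T^2)/n}.
$$
Take $k=\lfloor cn\rfloor$, with $c>0$ so small that the square root is at most $5^{-p}/2$ for large $n$. Then $(5n)^pe_S(5n)\le O(1)+\frac12n^pe_S(n)$. So $n^pe_S(n)$ is bounded along the powers of five, and by monotonicity it is bounded. ∎

**Remark 1** Theorem 1 and (15) also hold for the relaxed Jacobian method of He, Hou and Yuan [6] with a constant step $\tau\le1/q$. That method is ADAL with $\delta=\tau$ and with $\hat x^{k+1}$ in place of $x^{k+1}$ in Step 3. In terms of the multiplier $\lambda^k-\rho(1-\tau)r(x^k)$, it has the form (7) with $\beta=q\tau(2-\tau)$. Conditions (4) still hold, and the state is again $(y^k,\bar\lambda^k)$.

## 5 Examples

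### 5.1 Problems that attain the bound

The construction consists of two slow oscillators, with a cost that damps only the difference of their motions. ASM divides each dual step by the degree of the constraint. We choose the data so that this makes the two frequencies equal, and the common motion then escapes the damping. ADAL uses a single dual stepsize, so its frequencies differ and every motion is damped.

Let $2\le q'\le q\le2q'$, $\eta=1-q'/q$ and $0<\theta<1/\sqrt q$. Put $N_1=q$ and $N_2=q'$. There are $q$ agents. For $l=1,2$, agent $i$ owns a free real variable $x_{il}$ if $i\le N_l$. Choose $c_l,c_l'>0$ with $c_l^2+c_l'^2=1$ and $c_l-c_l'=\theta\sqrt{N_l}$. Consider

$$
\begin{aligned}
\min\quad&\frac{\eta\theta}2\sum_{i=1}^2(x_{i1}-x_{i2})^2+\frac12\sum_{i=3}^q\|x_i\|^2\\
\text{subject to}\quad&c_lx_{1l}-c_l'x_{2l}+\frac1{\sqrt2}\sum_{i=3}^{N_l}x_{il}=0,\qquad l=1,2,\\
&c_l'x_{1l}-c_lx_{2l}+\frac1{\sqrt2}\sum_{i=3}^{N_l}x_{il}=0,\qquad l=1,2.
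\end{aligned}\tag{16}
$$

Two constraints have degree $q$ and two have degree $q'$. Assumptions (A1)–(A3) hold, and the only saddle point is the origin. Both methods are linear on (16), so their halving times do not depend on $R$. For $q=3$ and $q'=2$, there are five variables.

Define
$$
\Gamma=\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad \Omega=\begin{pmatrix}1&0\\0&\sqrt{1-\eta}\end{pmatrix},\qquad \mathcal G=\begin{pmatrix}-\eta\Gamma&-\Omega\\ \Omega&0\end{pmatrix}.
$$
We measure the damping by the classical method of perturbing the energy with cross terms.

**Lemma 5** *For $0<\eta\le1/2$ and $t>0$, we have $\|e^{t\mathcal G}\|^2\le C/(\eta t)$.*

*Proof* Write a solution of the linear system with matrix $\mathcal G$ as $(\dot x,\Omega x)$, and put $o=x_1-x_2$. Then
$$
\ddot x_1+x_1=-\eta\dot o,\qquad \ddot x_2+(1-\eta)x_2=\eta\dot o .
$$
The squared norm $E=\|\dot x\|^2+\|\Omega x\|^2$ satisfies $\dot E=-2\eta\dot o^2$. Direct differentiation gives
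$$
\begin{aligned}
\tfrac d{dt}(o\dot o)&=\dot o^2-2\eta o\dot o-\|\Omega x\|^2+(2-\eta)x_1x_2,\\
\tfrac d{dt}(\dot x_1x_2-x_1\dot x_2)&=-\eta x_1x_2-\eta\dot o(x_1+x_2),\\
\tfrac d{dt}\langle x,\dot x\rangle&=\|\dot x\|^2-\|\Omega x\|^2-\eta o\dot o .
\end{aligned}
$$
Let $U=2o\dot o+\frac{2(2-\eta)}\eta(\dot x_1x_2-x_1\dot x_2)-\langle x,\dot x\rangle$. Since $\|x\|^2\le2E$, we have $|U|\le CE/\eta$ and
$$
\dot U=-E+2\dot o^2-\dot o\,\big(3\eta o+2(2-\eta)(x_1+x_2)\big)\le-\tfrac12E+C\dot o^2 .
$$
Integrate this inequality and use $\int_0^t\dot o^2\le E(0)/(2\eta)$. The result is $tE(t)\le\int_0^tE\le CE(0)/\eta$. ∎

**Theorem 3** *Fix integers $2\le q'\le q\le2q'$ and stepsizes satisfying (3), and let $\rho=1/T$. For all sufficiently small $\theta$, the following hold on problem (16).*

*(a) For every $\gamma>0$, every $\sigma\in(0,2)$ and every norm on states, the standard ASM has $H_{\rm ASM}\ge3/(4\theta^2)$.*

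*(b) If $q'<q$, then $H_{\rm ADAL}\le C/(\eta h\theta)$. Hence $H_{\rm ASM}\ge C^{-1}\eta^2q\tau\delta\,H_{\rm ADAL}^2$.*

*(c) If $q'=q$, then $H_{\rm ADAL}\le C/(\beta\theta^2)$. Hence $H_{\rm ASM}\ge C^{-1}q\tau\,H_{\rm ADAL}$.*

*Proof* Since $A_i^\top A_i=I$, we may identify $y$ with $x$. Make the orthogonal change of variables
$$\xi=(x_1+x_2)/\sqrt2,\qquad \zeta=(x_1-x_2)/\sqrt2 .$$
Replace each pair of constraints by its difference and its sum, both divided by $\sqrt2$. This orthogonal map commutes with $P$. Both methods then split into independent blocks. The *slow block* is
$$
\min\ \tfrac{\eta\theta}2\,\xi^\top\Gamma\xi\quad\text{subject to}\quad\theta\sqrt{N_l}\,\xi_l=0,\quad l=1,2,
$$
and the *fast block* is
$$
\min\ \tfrac{\eta\theta}2\,\zeta^\top\Gamma\zeta+\tfrac12\sum_{i\ge3}\|x_i\|^2\quad\text{subject to}\quad(c_l+c_l')\zeta_l+\sum_{i=3}^{N_l}x_{il}=0,\quad l=1,2.
$$

*ASM on the slow block.* Let $\lambda_l$ be the multipliers of this block, and put $\psi_l=\theta\sqrt{N_l}\,\lambda_l/\gamma$. One iteration is
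$$
\Big(I+\frac{\eta\theta}\gamma\Gamma\Big)\hat\xi=(1-\theta^2)\xi-\psi,\qquad \xi^+=\xi+\sigma(\hat\xi-\xi),\qquad \psi^+=\psi+\sigma\theta^2\hat\xi .
$$
The plane $\{\xi_1=\xi_2,\ \psi_1=\psi_2\}$ is invariant. On it, the iteration matrix is
$$
\begin{pmatrix}1-\sigma\theta^2&-\sigma\\ \sigma\theta^2(1-\theta^2)&1-\sigma\theta^2\end{pmatrix},
$$
with determinant $1-\sigma(2-\sigma)\theta^2\ge1-\theta^2$. If its $k$-th power has some operator norm at most $1/2$, then $1-k\theta^2\le(1-\theta^2)^k\le1/4$. This proves (a).

*ADAL on the fast block.* First set $\theta=0$. The Hessian $Q$ and the operator $B$ of this block satisfy $\ker Q\cap\ker B=\{0\}$. Moreover, $B$ is onto and $\|B\|\le1$. Hence $1$ is not an eigenvalue of (7).

Let $t$ be an eigenvalue, with complex eigenvector $(y,\nu)$. Then $\nu=htBy/(t-1)$, so we may take $\|y\|=1$. Put $\alpha=T\langle y,Qy\rangle\ge0$ and $\omega=\|By\|^2\le1$. Note that the normalization of Section 3 has $\rho T=1$. Taking the inner product of the first equation in (7) with $y$ shows that $t$ is a root of
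$$
\varphi(t)=(1+\alpha)(t-1)^2+(\alpha\tau+\beta\omega)(t-1)+h^2\omega t . \tag{17}
$$
If $\omega=0$, then $\alpha>0$ and $t=1-\alpha\tau/(1+\alpha)\in(0,1)$. If $\omega>0$, then (4) gives $\varphi(1)>0$, $\varphi(-1)>0$ and $\varphi(0)<1+\alpha$. These inequalities put both roots in the open unit disc.

The spectral radius is thus less than one. By continuity, the powers of the fast block tend to zero uniformly for small $\theta$.

*ADAL on the slow block.* Here $B=\theta\Omega$ and $\nabla G(\xi)=\eta\theta\Gamma\xi$. By (7), the iteration matrix is $I+h\theta\mathcal G+O(\theta^2)$. Passing from $\nu$ to $\bar\nu$ is a similarity of the form $I+O(\theta)$, which preserves this expansion.

If $\eta>0$, Lemma 5 provides $t=C/\eta$ with $\|e^{t\mathcal G}\|\le1/4$. For $k=\lceil t/(h\theta)\rceil$, the $k$-th power of the slow block tends to $e^{t\mathcal G}$ as $\theta\to0$. The $k$-th power of the fast block tends to zero. This proves (b).

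If $\eta=0$, the slow block consists of two copies of a real $2\times2$ matrix $I+h\theta K_\theta$ with determinant $1-\beta\theta^2$, where $K_\theta\to\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. For small $\theta$, its eigenvalues are complex conjugates and its eigenvectors are nearly orthogonal. Its $k$-th power then has norm at most $2(1-\beta\theta^2)^{k/2}$. Taking $k=\lceil5/(\beta\theta^2)\rceil$ proves (c). ∎

As $\theta\to0$, part (a) and Theorem 2 force $H_{\rm ADAL}\to\infty$. For $q'<q$, the quadratic term therefore dominates (15), and the best ASM parameters give
$$
H_{\rm ASM}\asymp(1-q'/q)^2\,q\tau\delta\,H_{\rm ADAL}^2
$$
with absolute constants. Part (c) shows that the linear term is attained when $\tau$ is of order $1/q$.

The examples are deliberately tuned, and they concern ASM with a single penalty applied to the constraints as written. We make no claim of sharpness for the factor $\chi^3$ or the additive term in (15).

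**Remark 2** For the problem $\min\{0:x_1+\dots+x_q=0\}$, the residual and the multiplier of ADAL follow a linear recursion with characteristic polynomial (17), where $\alpha=0$ and $\omega=1$. If $q\tau(2+\delta)\ge4$, then $\varphi(-1)\le0$, so there is an eigenvalue at most $-1$. This explains the last restriction in (3).

### 5.2 Linear programs

The gain in Theorem 3 comes from curvature. It cannot occur in the final phase of a linear program with a unique saddle point, whatever the degrees are. The local linear analysis used here is well known for ADMM [2, 3].

**Proposition 1** *Assume (A1)–(A3) and (3). Let the $f_i$ be linear, the $\mathscr X_i$ polyhedral, and $Z^*$ a single point. Then, for arbitrary penalties $\rho$ and $\gamma$, ADAL and ASM with $\sigma=1$ are affine near that point, and their spectral radii satisfy*
$$
1-\varrho_{\rm ADAL}^2\le q\tau\,\big(1-\varrho_{\rm ASM}^2\big).
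$$
*In particular, $\varrho_{\rm ADAL}\ge\varrho_{\rm ASM}$ whenever $\tau\le1/q$.*

*Proof* Normalize each method as in Section 3, using its own penalty. The function $G$ is polyhedral, and the penalty changes it only by a positive factor. Let $\mathcal K=\{y:G'(0;y)=0\}$. Near the origin, $\partial G(0)$ coincides with the polar cone of $\mathcal K$, and the proximal map of any positive multiple of $G$ is the projection onto $\mathcal K$.

Uniqueness of the primal solution gives $\mathcal K\cap\ker B=\{0\}$. Uniqueness of the multiplier shows that the polar cone of $B\mathcal K$ is trivial, so $B\mathcal K=\mathbb R^m$. For $y\in\mathcal K$, choose $y'\in\mathcal K$ with $By'=-By$; then $y+y'=0$. Hence $\mathcal K$ is a subspace and $B|_{\mathcal K}$ is invertible.

Locally, both methods leave $\mathcal K\times\mathbb R^m$ invariant, and ASM enters it in one step. There they have the form of Lemma 1 with $g=0$, where $D=B|_{\mathcal K}$ for ADAL and $D=W^{1/2}B|_{\mathcal K}$ for ASM. Each squared singular value $\omega$ of $D$ gives a $2\times2$ block whose characteristic polynomial is (17) with $\alpha=0$.

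For ADAL, the product of the roots is $1-\beta\omega$. For ASM we have $h=\beta=1$, and both roots have modulus $\sqrt{1-\omega}$. Since $W\succeq I$, the smallest $\omega$ for ASM is at least the smallest $\omega$ for ADAL. The inequality follows. ∎
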